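# A Direct Proof of the Bias Bound for Averaged Singular Integral Estimators

Claude

*Autonomous unpublished manuscript*

This note gives a short, self-contained proof of the $L_p$ bias bound of Delgado and Vidal-Sanz, with its original constant, for $1\le p<\infty$, any dimension, any order and any integrable window. The ingredients are classical: a geometric sum, Minkowski's inequality and convexity. No property of the modulus of smoothness is used beyond its definition. For Sobolev densities we obtain a bound with the best possible constant, which improves their differentiable-case bound in dimension one. In higher dimensions that bound is shown to be false as printed, although its rate is correct.

*AMS subject classifications:* 62G07, 41A25.

*Key words and phrases:* bias bounds; singular integral estimators; finite differences; modulus of smoothness.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a random sample from a density $f\in L_p=L_p(\mathbb R^d)$, where $1\le p<\infty$, and let $\{K_m\}_{m\in\mathbb I}\subset L_1$ be a family of windows, possibly signed. The *averaged singular integral* (*ASI*) estimator of order $r\ge1$ of Delgado and Vidal-Sanz (2002) is

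$$\hat f_n^r(x)=\frac1n\sum_{i=1}^n\sum_{k=1}^r(-1)^{k-1}\binom rk\frac1{k^d}K_m\Big(\frac{X_i-x}{k}\Big).$$

Its expectation is

$$\alpha_m^rf(x)=\sum_{k=1}^r(-1)^{k-1}\binom rk\int K_m(z)f(x+kz)\,dz,$$

and this formula makes sense for every $f\in L_p$.

The main result of that paper, its Theorem 1, bounds $\|\alpha_m^rf-f\|_p$ by a modulus of smoothness of $f$, with no differentiability assumption. The proof quotes the dilation inequality

$$\omega_r(f,\tau\delta)\le(1+\tau)^r\omega_r(f,\delta),\tag{1}$$

which carries most of the content of the theorem (see Example 3). Its Theorem 2, on Sobolev densities, is then derived from Theorem 1, a quoted inequality for differences, and a reduction to one variable.

The operators $\alpha_m^r$ have a long history. Stechkin (1951) used such binomial combinations to extend Jackson's theorem; see DeVore and Lorentz (1993, Chap. 7, Sect. 2). They also serve to construct kernels in adaptive estimation; see, e.g., Kerkyacharian *et al.* (2001) and Lepski and Willer (2017). Anastassiou and Mezei (2009) prove related $L_p$ bounds for Poisson–Cauchy windows, again through (1). Evaluating the modulus at the root of a moment is a device of Shisha and Mond (1968).

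We prove Theorem 1 by factoring the integrand of the bias and taking norms once. The factorization is not new: it is the identity behind the textbook proof of (1) (DeVore and Lorentz, 1993, Chap. 2, Sect. 7). Applying it directly, with a number of steps that depends on the integration variable, makes it unnecessary to compare moduli at different scales. The simplification is thus a shorter route through classical ingredients, rather than a different mechanism.

Section 2 contains this proof. Section 3 treats Sobolev densities without using Theorem 1. Section 4 gives examples, including a counterexample to the printed multivariate Theorem 2, and compares the proofs.

## 2. THE GLOBAL BIAS BOUND

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. Write $T_hf(x)=f(x+h)$, so that $T_h$ is an isometry of $L_p$, and define

$$\omega_r(f,\delta)=\sup_{\|h\|\le\delta}\|(I-T_h)^rf\|_p,\qquad 0\le\delta\le\infty,$$

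$$\kappa_m=\int K_m(z)\,dz,\qquad \zeta_s(m)=\int|K_m(z)|\,\|z\|^s\,dz.$$

The number $\kappa_m$ is denoted $\alpha_m^1(\mathbf 1;x)$ in the original paper. By the binomial theorem, the definition of $\alpha_m^r$ reads

$$\kappa_mf-\alpha_m^rf=\int K_m(z)\,(I-T_z)^rf\,dz.\tag{2}$$

**THEOREM 1** (Delgado and Vidal-Sanz). *Let $K_m\in L_1$ and $f\in L_p$, $1\le p<\infty$. Then*

$$\|\alpha_m^rf-f\|_p\le|1-\kappa_m|\,\|f\|_p+2^{r-1}\big(1+\zeta_0(m)\big)\,\omega_r\big(f,\zeta_r(m)^{1/r}\big).$$

*Proof.* Put $\delta=\zeta_r(m)^{1/r}$. We may assume $\delta>0$, since otherwise $K_m=0$ a.e. and the claim is trivial. Given $z$, let $N=1+\lfloor\|z\|/\delta\rfloor$ and $h=z/N$, reading $\|z\|/\infty$ as $0$. Then $\|h\|\le\delta$ and $T_z=T_h^N$, so

$$(I-T_z)^rf=(I+T_h+\dots+T_h^{N-1})^r\,(I-T_h)^rf.$$

The right side is a sum of $N^r$ translates of $(I-T_h)^rf$, each of norm at most $\omega_r(f,\delta)$. Hence, by (2) and Minkowski's inequality,

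$$\|\alpha_m^rf-f\|_p\le|1-\kappa_m|\,\|f\|_p+\omega_r(f,\delta)\int|K_m(z)|\,N^r\,dz.\tag{3}$$

By convexity $N^r\le2^{r-1}(1+\|z\|^r/\delta^r)$, so the integral is at most $2^{r-1}(\zeta_0(m)+1)$. ∎

The original statement has $C=1+\sup_m\zeta_0(m)$ in place of $1+\zeta_0(m)$, and so follows at once. Nothing in the rest of the note is needed for this result.

Since (3) retains the integer $N$, it also gives a better constant for signed windows. For first order moduli, keeping the integer is a familiar refinement; see, e.g., Anastassiou (1985).

**COROLLARY 1.** *If, in addition, $\kappa_m=1$, then*

$$\|\alpha_m^rf-f\|_p\le\big(\zeta_0(m)+2^r-1\big)\,\omega_r\big(f,\zeta_r(m)^{1/r}\big).$$

*Proof.* The nonnegative integer $q=N-1$ satisfies $q^j\le q^r$ for $1\le j\le r$. Expanding $(1+q)^r$ gives $N^r\le1+(2^r-1)\|z\|^r/\delta^r$. Insert this in (3). ∎

This constant is smaller than that of Theorem 1 by $(2^{r-1}-1)(\zeta_0(m)-1)$. The gain is positive whenever $r\ge2$ and $K_m$ is negative on a set of positive measure.

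## 3. RATES UNDER DIFFERENTIABILITY

Let $W_p^s$ be the space of functions whose weak derivatives of order at most $s$ belong to $L_p$. Write $\partial_z=\sum_jz_j\,\partial/\partial x_j$ and

$$|f|_{s,p}=\max_{\|u\|=1}\|\partial_u^sf\|_p.$$

This is a standard seminorm for multivariate differences; see, e.g., Kolomoitsev and Tikhonov (2020). For differentiable functions, the fundamental theorem of calculus takes the place of the geometric sum:

$$(T_z-I)g=\int_0^1T_{tz}\,\partial_zg\,dt,\qquad g\in W_p^1.\tag{4}$$

This familiar identity is immediate for $g\in C_c^\infty$ and extends to $W_p^1$ by density.

**THEOREM 2.** *Let $1\le s\le r$ and $1\le p<\infty$. If $f\in W_p^s$, $K_m\in L_1$ and $\zeta_s(m)<\infty$, then*

$$\|\alpha_m^rf-\kappa_mf\|_p\le2^{r-s}\,\zeta_s(m)\,|f|_{s,p}.$$

*Proof.* By (4), $\|(I-T_z)g\|_p\le\|\partial_zg\|_p$. As $\partial_z$ commutes with $T_z$, we may apply this to $s$ of the factors of $(I-T_z)^r$. Each remaining factor has norm at most $2$. Thus

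$$\|(I-T_z)^rf\|_p\le2^{r-s}\|\partial_z^sf\|_p\le2^{r-s}\|z\|^s\,|f|_{s,p}.$$

Now use (2) and Minkowski's inequality. ∎

For $s=r$ we get the rate $O(\zeta_r(m))$ in every dimension. For $s<r$ and $\sup_m\zeta_0(m)<\infty$, Hölder's inequality $\zeta_s\le\zeta_0^{1-s/r}\zeta_r^{s/r}$ gives the rate $O(\zeta_r(m)^{s/r})$. Both rates agree with those of Delgado and Vidal-Sanz (2002).

To compare constants, assume from now on that $e_1=(1,0,\dots,0)$ has norm one, as it does for every $\ell_q$ norm. Theorem 2 of that paper asserts, for $f\in W_p^r$, that

$$\|\alpha_m^rf-\kappa_mf\|_p\le\frac{C\,2^{r-1}}{d^r}\,\zeta_r(m)\,\Big\|\sum_{|\nu|=r}D^\nu f\Big\|_p,\tag{5}$$

where $\nu$ runs over multi-indices. When $d=1$, our Theorem 2 gives (5) without the factor $C2^{r-1}$. When $d\ge2$, the published argument estimates differences only in the direction $(1,\dots,1)$, whereas the modulus involves all directions. Example 2 shows that (5) itself then fails.

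## 4. EXAMPLES AND DISCUSSION

**EXAMPLE 1** (the constant in Theorem 2 is best possible for $s=r$). Fix $f\in W_p^r$ and a unit vector $u$. For $m\in\mathbb N$, let $K_m$ be the uniform density on the ball with center $u/m$ and radius $1/m^2$. Then $\kappa_m=\zeta_0(m)=1$ and $m^r\zeta_r(m)\to1$. Iterating (4),

$$m^r(T_z-I)^rf=\int_{[0,1]^r}T_{(t_1+\dots+t_r)z}\,\partial_{mz}^rf\,dt.$$

On the support of $K_m$ we have $\|z\|\le2/m$ and $\|mz-u\|\le1/m$. Translation is continuous in $L_p$, so the right side tends to $\partial_u^rf$ in $L_p$, uniformly over that support. By (2),

$$\lim_{m\to\infty}\frac{\|\alpha_m^rf-f\|_p}{\zeta_r(m)}=\|\partial_u^rf\|_p.\tag{6}$$

For a maximizing direction $u$, the limit equals $|f|_{r,p}$.

**EXAMPLE 2** (inequality (5) fails for every $d\ge2$, $r\ge1$ and $1\le p<\infty$). Take the windows of Example 1 with $u=e_1$, for which $C=2$. Write $D_j$ for the derivative in the $j$th variable. By (6), inequality (5) would imply

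$$\|D_1^rf\|_p\le\Big(\frac2d\Big)^r\Big\|\sum_{|\nu|=r}D^\nu f\Big\|_p.\tag{7}$$

Let $\varphi$ be the standard normal density on $\mathbb R^d$. For $b\in\mathbb R$ and $\eta>0$, consider the normal density

$$f_\eta(x)=\eta^{d-1}\varphi(x_1-bx_2,\ \eta x_2,\dots,\eta x_d).$$

Under this change of variables, $D_1$ is unchanged, $D_2$ becomes $-bD_1+\eta D_2$, and $D_j$ becomes $\eta D_j$ for $j\ge3$. The normalizing factors and Jacobians cancel in a ratio of norms, so

$$\lim_{\eta\downarrow0}\frac{\big\|\sum_{|\nu|=r}D^\nu f_\eta\big\|_p}{\|D_1^rf_\eta\|_p}=\Big|\sum_{j=0}^r(-b)^j\Big|.$$

For $b=1/2$ the limit is at most $3/4$. Since $(2/d)^r\le1$, this contradicts (7) for small $\eta$. If $r$ is odd, the choice $b=1$ makes the limit zero, so no larger constant can repair (5).

**EXAMPLE 3** (Theorem 1 implies (1) up to a constant). Let $\tau\ge1$, $\delta>0$ and $\|z\|<\tau\delta$. Let $U_\varepsilon$ be the uniform density on the ball of radius $\varepsilon$ about the origin, and use the window

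$$(1-\tau^{-r})\,U_\varepsilon+\tau^{-r}\,U_\varepsilon(\cdot-z).$$

As $\varepsilon\downarrow0$, its $r$th absolute moment tends to $\tau^{-r}\|z\|^r<\delta^r$. By (2), the norm of the bias tends to $\tau^{-r}\|(I-T_z)^rf\|_p$. Theorem 1 therefore yields $\|(I-T_z)^rf\|_p\le(2\tau)^r\omega_r(f,\delta)$. By continuity in $z$,

$$\omega_r(f,\tau\delta)\le(2\tau)^r\omega_r(f,\delta).$$

In view of Example 3, a comparison of proofs should count the proof of (1). Written out in full, the original argument has six steps:

1. Apply Minkowski's inequality to (2).
2. Bound each difference by the modulus at the variable scale $\|z\|$.
3. Expand a difference of step $Nh$ and take suprema, to obtain $\omega_r(f,N\delta)\le N^r\omega_r(f,\delta)$.
4. Pass from integer to real dilations by rounding and monotonicity, to obtain (1).
5. Apply convexity and integrate, with $\delta$ as a free parameter.
6. Choose $\delta$, using a limit and the fact that $\omega_r(f,0+)=0$ when $\zeta_r(m)=0$.

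The proof in Section 2 keeps Minkowski's inequality, the expansion, the rounding and convexity. It dispenses with the variable scale, both dilation inequalities, the monotonicity and continuity of the modulus, and the limit. The modulus enters only as the single number that appears in the statement. In the differentiable case it does not enter at all, which is why the factor $C2^{r-1}$ disappears.
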